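# On narrow deep neural networks with discontinuous activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the locally bounded activation functions for which networks no wider than their input dimension $d\ge2$ have decision regions with only unbounded components. They are the monotonic functions that are continuous or two-valued. This answers a question of Beise, Dias Da Cruz and Schröder. We also find the exact minimum width for uniform approximation of maps from $[0,1]^d$ to $\mathbb R^m$, for every discontinuous monotonic activation with finitely many jumps and flat pieces and a non-zero derivative somewhere. It equals $\max\{d,m,2\}$, as for JumpReLU, except on two explicit families where it equals $\max\{d+1,m\}$ and $\max\{d,m+1\}$.

## 1 Introduction

Depth cannot always make up for a lack of width. For the usual monotonic activation functions, a network no wider than its input is not a universal approximator [HS17, Joh18], and its decision regions obey topological restrictions [NMH18, BDS18, RL26]. In particular, Beise, Dias Da Cruz and Schröder [BDS18] proved that these regions have no bounded components. They asked whether this persists for discontinuous or oscillating activations. Discontinuous activations are in practical use: sparse autoencoders are built with the JumpReLU function $t\mapsto t\,\mathbf 1[t>c]$, $c>0$ [R+24].

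We find the exact range of their theorem among locally bounded activations. We then determine what becomes of the resulting width bound when the activation jumps. The answer depends on where the jumps are, and not on their height.

We use the following notation. A network function $F:\mathbb R^d\to\mathbb R^m$ has the form
$$F=W_L\Phi_{L-1}+b_L,\qquad \Phi_0(x)=x,\qquad \Phi_j=\sigma(W_j\Phi_{j-1}+b_j),$$
where $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $b_j\in\mathbb R^{d_j}$, and $\sigma:\mathbb R\to\mathbb R$ acts on each coordinate. Its width is $\omega_F=\max\{d_1,\dots,d_L\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|f\|_K=\sup_K\|f\|$, and we put $K=[0,1]^d$. The number $\omega_{\min}(\sigma,d,m)$ is the least $w$ such that every continuous $f:K\to\mathbb R^m$ is a uniform limit of network functions of width at most $w$. It does not depend on the choice of the cube. Monotonicity is meant in the weak sense.

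Replacing $\sigma$ by $a\sigma(bt+c)+e$ with $a,b\ne0$ does not change the network functions of a given width. We call this *normalizing*. It includes the reflection $-\sigma(-t)$, and it lets us assume that a monotonic $\sigma$ is non-decreasing.

## 2 Related work

**Definition 1.** The *decision regions* of $F=(F_1,\dots,F_m)$ are the sets $C_j=\{x\in\mathbb R^d: F_j(x)>F_k(x)\text{ for all }k\neq j\}$. A *component* of a set is a maximal connected subset.

Our starting point is the following result.

**Theorem 1** ([BDS18, Theorem 2]). *If $\sigma$ is ReLU, or is continuous and strictly monotonic, and $\omega_F\le d$, then no decision region of $F$ has a bounded component.*

For these activations it gives
$$\omega_{\min}(\sigma,d,m)\ge d+1,\tag{1}$$
see also [HS17, Joh18]. Related statements for general continuous monotonic $\sigma$ appear in [BD20, RCG24]. For such $\sigma$ the minimum width can be much larger than (1). It is at least $2d$ when $d=m\in\{2,3,4,7,8\}$ [Hwa23, CW26], and its exact value is listed as open for most dimensions in [CW26].

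For discontinuous activations, the known exact values concern particular choices. Park, Yun, Lee and Shin [PYLS20] and Cai [Cai22] allow each neuron one of two activations and obtain, respectively,
$$\omega_{\min}(\text{ReLU and step},d,m)=\max\{d+1,m\},\qquad \omega_{\min}(\text{ReLU and floor},d,m)=\max\{d,m,2\}.$$
The floor function has infinitely many jumps, so one neuron can quantize a whole coordinate. To our recollection, a revised version of [RCG24] reaches the second value with leaky ReLUs that have an added step, and we claim no novelty for that example. For $L_p$ approximation, $\max\{d,m,2\}$ is the answer for a large class of continuous activations [SKHP25].

Our Theorem 3 treats a whole class of discontinuous activations, with one fixed activation per network and in the uniform norm. It includes two lower bounds that hold although the networks are discontinuous.

Several ideas are borrowed. The division into encoder and decoder comes from [PYLS20], and the approximation of the identity by one neuron from [KL19]. Step neurons are used at width two in a similar way in [SKHP25]. Proposition 1 builds on the argument of [HS17], which follows the convex set on which a ReLU network is affine.

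## 3 Results

We first settle the range of Theorem 1. We then prove the lower bounds and the constructions that lead to the main result, Theorem 3.

If a monotonic $\sigma$ has a jump at $c$, then as $s\downarrow0$,
$$\frac{\sigma(c+st)-\sigma(c-)}{\sigma(c+)-\sigma(c-)}\longrightarrow H(t)\quad\text{uniformly on bounded sets}.\tag{2}$$
Here $H(t)=0$ for $t<0$, $H(t)=1$ for $t>0$, and $H(0)$ is a fixed number in $[0,1]$.

**Theorem 2.** *Let $d\ge2$ and let $\sigma:\mathbb R\to\mathbb R$ be locally bounded. The following are equivalent.*

1. *No decision region of a network function on $\mathbb R^d$ with $\omega_F\le d$ has a bounded component.*
2. *$\sigma$ is monotonic, and it is continuous or takes exactly two values.*

*If 2 fails, then 1 fails already with two classes and at most two hidden layers.*

*Proof.* Let $\sigma$ be continuous and non-decreasing. We use the perturbation argument of [Joh18, BDS18]. We may assume $m\ge 2$ and pad all hidden layers to width $d$. Write $C_j=\{\psi\circ\Phi_{L-1}>0\}$, where $\psi$ is a minimum of $m-1<d$ affine functions. Then $\psi$ is constant along some direction $v\ne0$.

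In the hidden layers, replace $\sigma(t)$ by $\sigma(t)+st$ and $W_k$ by $W_k+sI$. For small $s>0$ this turns $\Phi_{L-1}$ into a homeomorphism $\Psi_s$ of $\mathbb R^d$, and $\Psi_s\to\Phi_{L-1}$ locally uniformly. Suppose that $x$ lies in a bounded component $C$ of $C_j$. The unbounded curve $\Psi_s^{-1}(\Psi_s(x)+\mathbb Rv)$ meets $\partial C$, so $\psi(\Psi_s(x))\le\max_{\partial C}\psi\circ\Psi_s$. Since $C_j$ is open, it misses $\partial C$. Letting $s\to0$ gives $\psi(\Phi_{L-1}(x))\le0$, a contradiction.

Let $\sigma$ be monotonic and two-valued. The case $L=1$ is covered above, so let $L\geq2$ and fix $x$. If $W_1$ has a kernel, then $\Phi_1$ is constant on a line through $x$. Otherwise $W_1$ is invertible, and there is a ray from $x$ along which each coordinate of $W_1x+b_1$ stays in its half-line of constancy of $\sigma$. In both cases $F$ is constant on a ray from $x$. Thus 2 implies 1.

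For the converse it suffices to find a cube $Q$ and a network for which $C_1$ meets $Q$ but not $\partial Q$.

Suppose that $\sigma$ is not monotonic. After a change of sign, there are $a<b$ with
$$\mu:=\max\{\sigma(a),\sigma(b)\}<M:=\sup_{[a,b]}\sigma<\infty.$$
Take $Q=[a,b]^d$, $F_1=\sum_i\sigma(x_i)$ and $F_2=(d-1)M+\mu$. Then $F_1\le F_2$ on $\partial Q$, while $\sup_QF_1=dM>F_2$.

Suppose finally that $\sigma$ is non-decreasing, jumps at $0$, and takes at least three values. We shall find $g(x)=\sum_iw_i\sigma(x_i)$, a cube $Q$, a point $x^0\in Q$ and $\gamma>0$ with
$$|g(x)-g(x^0)|>\gamma\qquad\text{for all }x\in\partial Q.\tag{3}$$
Then $H(g-g(x^0)+\gamma)-H(g-g(x^0)-\gamma)$ is $1$ at $x^0$ and $0$ on $\partial Q$. We take for $F_1$ an approximation of this function by (2), and $F_2=1/2$.

Assume first that $\sigma(\mathbb R)$ has an isolated point $v$ with bounded preimage. Let $a\le b$ be the endpoints of this preimage, so that $\sigma(a-)<v<\sigma(b+)$. Put $E=\{\sigma(a-),\sigma(a),v,\sigma(b),\sigma(b+)\}$ and choose $w$ such that $y\mapsto w\cdot y$ is injective on $E^d$. Let $Q=[a-\eta,b+\eta]^d$ and choose $x^0$ with $\sigma(x^0)=(v,\dots,v)$. As $\eta\downarrow0$, the points $\sigma(x)$ with $x\in\partial Q$ approach $E^d\setminus\{(v,\dots,v)\}$ uniformly. This gives (3).

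Assume now that there is no such $v$. Then $\sigma$ is not constant on both open half-lines, since otherwise $v=\sigma(0)$ would qualify. Normalize so that $\sigma$ is not constant on $(0,\infty)$ and $\sigma(0+)=0$. All negative values of $\sigma$ are at most $-\kappa$ for some $\kappa>0$. There are arbitrarily small positive values, since otherwise $v=0$ would qualify.

Choose $b>0$ with $0<\delta:=\sigma(b)\le\kappa/d$, and let $Q=[-1,b]^d$ and $g=\sum_i\sigma(x_i)$. Let $x\in\partial Q$. If some $\sigma(x_i)$ is negative, then $g(x)\le-\kappa+(d-1)\delta\le-\delta$. Otherwise no $x_i$ equals $-1$, so some $x_i$ equals $b$, and $g(x)\ge\delta$. Hence (3) holds for $x^0=(s,\dots,s)$ with small $s>0$. ∎

A bounded component does not by itself imply universal approximation. To decide when (1) fails, we need to describe the shape of $\sigma$.

**Definition 2.** A *plateau* of $\sigma$ is a maximal open interval on which it is constant. Let $\mathcal J$ be the class of discontinuous monotonic functions that have finitely many jumps, finitely many plateaus, and a finite non-zero derivative at some point.

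For $\sigma\in\mathcal J$, removing the jumps and the closures of the plateaus from $\mathbb R$ leaves finitely many open intervals, and at least one. We call them *ramps*. On a ramp, $\sigma$ is continuous and strictly monotonic. Define $\alpha,\beta\in\{0,1\}$ as follows.

- $\alpha(\sigma)=1$ exactly when every ramp is bounded, $\sigma$ is affine on it, and $\sigma$ is continuous at both of its endpoints.
- $\beta(\sigma)=1$ exactly when every ramp is bounded, $\sigma$ is affine on it, and $\sigma$ jumps at both of its endpoints.

These numbers are unchanged by normalizing, and they are never both $1$. From now on $\sigma\in\mathcal J$.

The first lower bound concerns the input. If plateaus shield every ramp from the jumps, a neuron cannot reach a jump without flattening a fixed fraction of its input range.

**Proposition 1.** *Let $\alpha(\sigma)=1$ and $d\ge2$, and let $B$ be the closed unit ball of $\mathbb R^d$. There is $\delta>0$, depending only on $\sigma$, such that every network function $F:\mathbb R^d\to\mathbb R$ with $\omega_F\le d$ is constant on some path in $B$ along which $\|x\|^2$ varies by more than $\delta^2$.*

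*Proof.* There are two unbounded plateaus. Let $\Lambda>0$ be their distance, let $p$ be the least length of a plateau, and put $\delta=\frac1{24}\min\{1,p/\Lambda\}$. Call a path in $B$ *level* if $F$ is constant on it. Suppose that $\|x\|^2$ varies by at most $\delta^2$ on every level path. On a segment of length $l$ it varies by at least $l^2/4$. Therefore:

(a) level segments have length at most $2\delta$;

(b) a point joined to $\partial B$ by a level path has norm at least $1-\delta$.

We construct compact convex sets $S_j$ with $0\in S_j\subset B$, such that $\Phi_j$ is affine on $S_j$ and each point of $\partial S_j$ is joined to $\partial B$ by a level path. By (b), such a set contains $(1-\delta)B$. We start with $S_0=B$.

Let $S_j$ be given, with $j<L-1$. On $S_j$, the map $W_{j+1}\Phi_j+b_{j+1}$ agrees with an affine map $u:\mathbb R^d\to\mathbb R^{d_{j+1}}$. This map is injective, for otherwise a diameter of $(1-\delta)B$ would be level, contrary to (a). So $d_{j+1}=d$ and $u$ is bijective.

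Fix $i$, and let $e$ be a unit vector along which the coordinates $u_k$, $k\ne i$, are constant. Write $J=u_i(B)=[c-a,c+a]$, where $c=u_i(0)$ and $a=\|\nabla u_i\|>0$. We claim that
$$\text{every plateau meets }J\text{ in length at most }12\delta a.\tag{4}$$
Otherwise $P\cap J$ contains an interval $[c'-6\delta a,c'+6\delta a]$ for some plateau $P$. There is then an $x$ with $\|x\|\le1-6\delta$ and $u_i(x)=c'$. The segment $\{x+te:|t|\le2\delta\}$ lies in $S_j$, and $u_i$ maps it into $P$. It is thus level, contrary to (a).

Applying (4) to the two unbounded plateaus gives $2a\le\Lambda+24\delta a$, so $a\le\Lambda$. Hence $12\delta a<\min\{p,a\}$. By (4), $J$ contains no plateau. Nor is $c$ in the closure of a plateau, since that plateau would extend from $c$ to an end of $J$.

As $\alpha=1$, every jump is an endpoint of a plateau. So $c$ lies in a ramp $I_i$, which passes continuously into a plateau at each end. Neither plateau is contained in $J$. Consequently $J$ is covered by $\overline{I_i}$ and these two plateaus.

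Now put
$$S_{j+1}=\{x\in S_j: u_i(x)\in\overline{I_i}\text{ for all }i\}.$$
This set is compact and convex, it contains $0$, and $\Phi_{j+1}$ is affine on it. If $x\in\partial S_{j+1}\setminus\partial S_j$, then some $u_i(x)$ is an endpoint of $I_i$. Move $x$ along a line, keeping the other $u_k$ fixed, so that $u_i$ enters the adjacent plateau. It stays there until we reach $\partial S_j$, so this segment is level. This completes the induction.

It follows that $F$ is affine on $(1-\delta)B$. Since $d\ge2$, some diameter of this ball is level, contrary to (a). ∎

The second lower bound concerns the output, with the roles of plateaus and jumps exchanged.

**Proposition 2.** *If $\beta(\sigma)=1$, then $\omega_{\min}(\sigma,d,m)\ge m+1$.*

*Proof.* The closure of $\sigma(\mathbb R)$ is compact and has finitely many components, at least two. Each is a point or the closure of the image of a single ramp. Hence $\sigma$ is affine on the preimage of each component. Let $\gamma\in(0,1]$ be the least distance between two components, divided by the diameter of $\sigma(\mathbb R)$. If $Y\subset\sigma(\mathbb R)$ meets two components, then $[\inf Y,\sup Y]$ contains an open interval of length at least $\gamma\operatorname{diam}Y$ that misses $Y$.

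Let $f(x)=\varphi(x_1)$, where $\varphi$ is a continuous map from $[0,1]$ onto the closed unit ball $B\subset\mathbb R^m$ with $\varphi(0)=\varphi(1)=0$. Suppose that $\omega_F\le m$ and $\|F-f\|_K\le\varepsilon<\gamma/2$. Then $F(K)$ is within Hausdorff distance $\varepsilon$ of $B$. The map $F$ is not affine on $K$, because it has norm at most $\varepsilon$ at all vertices of $K$.

So there is a last hidden layer $j$ with a neuron whose set $Y$ of values on $K$ meets two components. All later layers act affinely on the image of $K$. Thus $F=T\circ\Phi_j$ on $K$ for an affine map $T:\mathbb R^{d_j}\to\mathbb R^m$. Since $F(K)$ lies in no hyperplane and $d_j\le m$, the map $T$ is bijective.

Therefore $Y=\ell(F(K))$ for an affine function $\ell$ with $a=\|\nabla\ell\|>0$. So $Y$ is within Hausdorff distance $\varepsilon a$ of an interval of length $2a$. Its diameter is at least $a$, and its gaps have length at most $2\varepsilon a<\gamma a$. This is a contradiction. ∎

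We turn to the upper bounds. Since $\sigma$ is monotonic, network functions are bounded on bounded sets. If $\sigma'(a)\neq0$, then as $s\downarrow0$,
$$\frac{\sigma(a+st)-\sigma(a)}{s\,\sigma'(a)}\longrightarrow t\quad\text{uniformly on bounded sets}.\tag{5}$$
So one neuron can *carry* a number through a layer with arbitrarily small error. If $\sigma$ is affine on a ramp, it can do so exactly.

**Definition 3.** A *chain* is a finite sequence of functions of one variable of the form
$$h_0(t)=t,\qquad h_j=a_j\,\sigma(b_jh_{j-1}+c_j)+e_j\quad(1\le j\le n).$$
Its *end* is $h_n$. A *sum* of the chain is a linear combination of $1,h_0,\dots,h_n$.

A chain can be continued by feeding its end into another chain. One neuron per layer computes a chain exactly. One further neuron per layer can carry a running total, to which multiples of the outputs of any number of chains are added in each layer. The errors from (5) only add up, because the total is never fed back into a chain. On bounded sets, such a total is therefore computed with any prescribed uniform accuracy.

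The next lemma is what saves a neuron. It lets a chain produce a step while keeping the information that lies to the right of the step.

**Lemma 1.** *Let $\alpha(\sigma)=0$. There is $\theta\in[0,1]$ with the following property. For all $t_0\le t_1<t_2<t_3$ and $\eta>0$ there is a chain such that*

1. *its end is non-decreasing on $[t_0,t_3]$ and strictly increasing on $[t_2,t_3]$;*
2. *one of its sums is uniformly within $\eta$ of a function $\chi:[t_0,t_3]\to\{0,\theta,1\}$ with $\chi=0$ on $[t_0,t_1]$ and $\chi=1$ on $[t_2,t_3]$.*

*Proof.* *Case 1: some ramp ends at a jump.* Normalize so that $0$ is the left endpoint of a ramp, $\sigma(0-)=0$ and $\sigma(0+)=1$. Put $\theta=\sigma(0)$. For small $s>0$, the function $\sigma\big(s(t-\frac{t_1+t_2}2)\big)$ serves both as the end and as the sum.

In the remaining cases no ramp ends at a jump. Every jump then lies between two plateaus, and every finite end of a ramp passes continuously into a plateau.

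*Case 2: $\sigma$ is not affine on some ramp $I$.* A ramp and a jump at minimal distance are separated by exactly one plateau. So we may normalize such that
$$\sigma=-1\text{ on }(-q,-1),\qquad \sigma(-1)=\theta-1,\qquad \sigma=0\text{ on }(-1,0]$$
for some $q>1$ and $\theta\in[0,1]$, and such that a ramp starts at $0$.

Call the end $h$ of a chain *admissible* if it is continuous on $[t_0,t_3]$, constant on $[t_0,t_1]$ and strictly increasing on $[t_1,t_3]$. An example is $\sigma(s(t-t_1))$ with small $s>0$. Let $\lambda^*$ be the supremum, over admissible $h$, of
$$\lambda(h)=\frac{h(t_2)-h(t_1)}{h(t_3)-h(t_1)}\in(0,1).$$

We claim that $\lambda^*=1$. Suppose not. One of the functions $\sigma$ on $I$ and $-\sigma(-t)$ on $-I$ is not convex; call it $\rho$. A continuous function that satisfies the convexity inequality for one fixed weight in $(0,1)$ is convex. Hence there are $a<b$ in the domain of $\rho$ such that
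$$\frac{\rho(a+\lambda(b-a))-\rho(a)}{\rho(b)-\rho(a)}>\lambda^*$$
for $\lambda=\lambda^*$, and by continuity for all nearby $\lambda$. Take an admissible $h$ with $\lambda(h)$ close to $\lambda^*$, rescaled so that $h(t_1)=a$ and $h(t_3)=b$. Then $\rho\circ h$ is admissible and $\lambda(\rho\circ h)>\lambda^*$, which is impossible.

By the claim, there is an admissible $h$ with $h(t_1)=-(1+q)/2$, $h(t_2)=0$ and $h(t_3)>0$ as small as we wish. Then $1+\sigma\circ h$ serves both as the end and as the sum.

*Case 3: $\sigma$ is affine on all ramps.* As $\alpha=0$, some ramp is unbounded. Normalize so that $\sigma(t)=\max\{t,0\}$ for $t>-1$. On a bounded set, one neuron then computes $\max\{t,r\}$ exactly, for any $r$.

Let $c<0$ be a jump, and choose $r<r'$ in $(\sigma(c-),\sigma(c+))$ with $\sigma(c)\notin[r,r']$. Then $\sigma$ takes no value in $[r,r']$, and $r'<0$. For $M>0$ with $M(t_1-t_2)<c$, put
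$$h_1=\sigma(M(t-t_2)),\qquad h_2=\max\{h_1,r\},\qquad h_3=\max\{h_2,r'\}.$$
The sum $1-(h_3-h_2)/(r'-r)$ is $0$ where $h_1<r$, in particular on $[t_0,t_1]$. It is $1$ where $h_1>r'$, in particular on $[t_2,t_3]$. The end $h_3$ is non-decreasing and equals $M(t-t_2)$ on $[t_2,t_3]$. ∎

We say that a family of functions *rounds* if for every $\varepsilon>0$ there is a finite set $V\subset\mathbb R$ such that, for every $\eta>0$, some member $g$ satisfies
$$|g(t)-t|\le\varepsilon\quad\text{and}\quad\operatorname{dist}(g(t),V)\le\eta\qquad\text{for all }t\in[0,1].\tag{6}$$
It is essential that $V$ does not depend on $\eta$.

**Lemma 2.** *The scalar network functions of width at most $2$ round. If $\alpha(\sigma)=0$, then the sums of chains round.*

*Proof.* In both parts we take $N\ge3/\varepsilon$ and $V=\{k/N,\ (k+\theta)/N:\ 0\le k\le N\}$.

For the first part let $\theta=H(0)$ and $M\ge3$. By (2) and (5), a network of width $2$ computes
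$$y_N=t,\qquad y_{j-1}=y_j+M\,H(y_j-j/N)+e_j\qquad(j=N,\dots,1),$$
with errors $|e_j|\le1/(3N^2)$ for all $t\in[0,1]$. Fix $t$. Let $k$ be the largest index in $\{1,\dots,N\}$ with $y_k\ge k/N$, or $0$ if there is none.

For $j\ge k$ we have $|y_j-t|\le1/(3N)$, and hence $|t-k/N|\le4/(3N)$. For $1\le j<k$ we have $y_j\ge k/N-1/(3N)>j/N$. So the number $n=\sum_{j=1}^NH(y_j-j/N)$ is $0$ if $k=0$, and is $k$ or $k-1+\theta$ otherwise. Thus $n/N\in V$ and $|n/N-t|\le7/(3N)$. The function $g=y_0/(MN)$ is within $2/(MN)$ of $n/N$, and it satisfies (6) for large $M$.

For the second part take $\theta$ from Lemma 1. Suppose that we have a chain whose end $h$ is non-decreasing on $[0,1]$ and strictly increasing on $[k/N,1]$, where $k\le N-2$. Continue it by the chain from Lemma 1 for
$$(t_0,t_1,t_2,t_3)=\big(h(0),\,h(\tfrac kN),\,h(\tfrac{k+1}N),\,h(1)\big).$$
The new end has the same properties with $k+1$ in place of $k$. A sum of the new chain approximates a function $\chi_k:[0,1]\to\{0,\theta,1\}$ that is $0$ on $[0,k/N]$ and $1$ on $[(k+1)/N,1]$.

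Starting from $h(t)=t$, we obtain a single chain with a sum that is as close as we wish to $\chi=\frac1N\sum_{k=0}^{N-2}\chi_k$. At each $t$, at most one $\chi_k(t)$ lies outside $\{0,1\}$. So $\chi(t)\in V$ and $|\chi(t)-t|\le1/N$, which gives (6). ∎

We can now encode the input in one number.

**Lemma 3.** *For $0<\varepsilon<1/2$ there is a network function $z:\mathbb R^d\to\mathbb R$ of width at most $d+\alpha(\sigma)$ such that, for $x,x'\in K$,*
$$|z(x)-z(x')|\le\varepsilon\quad\Longrightarrow\quad\max_i|x_i-x_i'|\le4\varepsilon.$$

*Proof.* For $d=1$ take $z(x)=x$. Otherwise apply Lemma 2, using sums of chains if $\alpha=0$ and networks of width $2$ if $\alpha=1$. Given $V$, choose $M_1,\dots,M_{d-1}$ such that the numbers $\sum_iM_iv_i$ for distinct $v\in V^{d-1}$ are at least $3$ apart. Then choose $g$ as in (6), with $\eta\le\varepsilon$ and $\eta\sum_i|M_i|\le\varepsilon/2$. Let $z$ approximate
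$$x_d+\sum_{i<d}M_i\,g(x_i)$$
within $\varepsilon/2$ on $K$. If $\alpha=0$, this takes $d-1$ chains and one running total that starts from $x_d$, so the width is $d$. If $\alpha=1$, we apply $g$ to one coordinate after another and carry the other $d-1$ numbers exactly, so the width is $d+1$.

For each $x\in K$ there is $v\in V^{d-1}$ with $|v_i-x_i|\le2\varepsilon$ and $|z(x)-x_d-\sum_iM_iv_i|\le\varepsilon$. Let $v'$ belong to $x'$ in the same way. If $|z(x)-z(x')|\le\varepsilon$, then $|\sum_iM_i(v_i-v_i')|\le1+3\varepsilon<3$, so $v=v'$. This gives $|x_i-x_i'|\le4\varepsilon$ for $i<d$, and $|x_d-x_d'|\le3\varepsilon$. ∎

For tuples of points $P=(p_1,\dots,p_N)$ and $Q=(q_1,\dots,q_N)$, write $P\to_wQ$ if the following holds. For every $\varepsilon>0$ there are $\eta>0$ and a network function $D$ of width at most $w$ such that $\|D(x)-q_i\|\le\varepsilon$ whenever $\|x-p_i\|\le\eta$. This relation is transitive, and it is preserved under limits in $Q$.

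**Lemma 4.** *Let $P$ be a tuple of distinct real numbers, and let $Q$ be a tuple of the same length in $\mathbb R^m$. Then $P\to_wQ$ for $w=\max\{m+\beta(\sigma),2\}$.*

*Proof.* *Step 1: width $m+1$ always suffices.* Place $P$ on the first axis of $\mathbb R^m$, translated so that its points exceed all first coordinates of $Q$. Let $p_i$ be the rightmost point not yet treated. For a suitable $c$, the map
$$x\mapsto x+(q_i-p_i)H(x_1-c)$$
is a translation taking $p_i$ to $q_i$ near $p_i$, and the identity near all other current points. By (2) and (5), a layer of $m+1$ neurons approximates it uniformly on bounded sets. Repeating this gives $P\to_{m+1}Q$.

It remains to treat $\beta=0$ and $m\ge2$. By Step 1, width $2$ takes $P$ to any tuple of $N$ real numbers. So it suffices to find one real tuple $Z$ with $Z\to_mQ$. By passing to limits, translating and relabelling, we may assume that the first coordinates of the $q_i$ are distinct, and that their last coordinates are positive and strictly increasing in $i$.

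*Step 2: $\sigma$ is not affine on some ramp $I$.* Let $\varphi$ be the inverse of $\sigma|_I$. Let $\mathcal G$ consist of the compositions of one or more maps $t\mapsto\varphi(at+b)$ with $a\neq0$, each taken on an open interval where it is defined. We claim that if $s\in\mathbb R^N$ has distinct entries and $0\ne c\in\mathbb R^N$, then $\sum_ic_iG(s_i)\ne0$ for some $G\in\mathcal G$ defined at all $s_i$.

Suppose not. The family $\mathcal G$ is closed under invertible affine substitutions. So every $G\in\mathcal G$ satisfies $\sum_ic_iG(t+bs_i)=0$ for $t$ in a compact subset of its domain and all small $b$. The same then holds for mollifications of $G$. By the Vandermonde determinant, $\sum_ic_is_i^k\ne0$ for some $0\le k<N$. Differentiating $k$ times at $b=0$ shows that the mollifications have vanishing $k$-th derivative.

Hence every $G\in\mathcal G$ is a polynomial of degree less than $N$. In particular $\varphi$ is a polynomial, of degree at least $2$. But then an $n$-fold composition in $\mathcal G$ has degree at least $2^n$, a contradiction for large $n$.

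Let $s^0\in\mathbb R^N$ be the vector of first coordinates of $Q$. Apply the claim repeatedly to the latest vector, with $c$ orthogonal to all vectors obtained so far, and record the intermediate vectors of each composition. We obtain vectors $s^0,\dots,s^n$ that span $\mathbb R^N$, each with distinct entries, and with $s^{j+1}=\varphi(a_js^j+b_j)$ in each entry.

Read backwards, these relations say $s^j=(\sigma(s^{j+1})-b_j)/a_j$. They define a chain with $h_j(s^n)=s^{n-j}$, whose members are continuous at the entries of $s^n$. Its end gives the first coordinates of $Q$. Since the $s^j$ span $\mathbb R^N$, each of the other $m-1$ coordinates is given by a sum of this chain. One chain and $m-1$ running totals thus yield $s^n\to_mQ$.

*Step 3: $\sigma$ is affine on all ramps.* Let $s_0$ be the least of finitely many given real numbers, and let $\varepsilon>0$. We first find a one-neuron function $g$ that is continuous at $s_0$, is the identity near the other numbers, and satisfies $0<|g(s_0)-s_0|<\varepsilon$. As $\beta=0$, one of the following applies.

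- Some ramp passes continuously into a plateau. Then one neuron computes $g(t)=\max\{t,s_0+\varepsilon'\}$ on a bounded set, and we take $\varepsilon'>0$ small.
- Some ramp is unbounded. Normalize so that $\sigma(t)=t$ for $t>0$. Since $\sigma$ jumps somewhere, it has a point of continuity $\tau$ with $\sigma(\tau)\ne\tau$. Take $g(t)=s_0+\big(\sigma(\tau+M(t-s_0))-\tau\big)/M$ with $M$ large.

Now consider a tuple in $\mathbb R^m$ and affine coordinates $(u,y)\in\mathbb R\times\mathbb R^{m-1}$ in which one point has $u=s_0$ and all others have $u>s_0$. For any $\lambda\in\mathbb R^{m-1}$, a layer of $m$ neurons approximates
$$(u,y)\mapsto\big(g(u),\ y+(g(u)-u)\lambda\big):$$
one neuron computes $g(u)$, and the others carry $y-u\lambda$. This map fixes the other points. By the choice of $\lambda$ it gives the distinguished point any $y$-coordinate, and it changes its $u$-coordinate by less than $\varepsilon$. Letting $\varepsilon\to0$, we see that $\to_m$ allows a point to slide freely within a hyperplane that has all other points strictly on one side.

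Start with the points $(R-i,0,\dots,0)$, $1\le i\le N$, where $R$ is large. Suppose that the first $i-1$ of them have been moved to $q_1,\dots,q_{i-1}$. All points other than the $i$-th then satisfy $x_1<R-i$ and $x_m<(q_i)_m$. Slide the $i$-th point within $\{x_1=R-i\}$ until it lies in $\{x_m=(q_i)_m\}$, and then within the latter hyperplane to $q_i$. By induction, $(R-1,\dots,R-N)\to_mQ$. ∎

We can now prove the main result.

**Theorem 3.** *For every $\sigma\in\mathcal J$ and all $d,m\ge1$,*
$$\omega_{\min}(\sigma,d,m)=\max\{d+\alpha(\sigma),\ m+\beta(\sigma),\ 2\}.$$

*Proof.* The width is at least $m$ by definition. If $\omega_F<d$, then $F$ is constant along some direction, and such functions cannot approximate $\|x\|^2$. For $d=m=1$, networks of width $1$ are monotonic. So $\omega_{\min}\ge\max\{d,m,2\}$. If $\alpha=1$ and $d\geq2$, Proposition 1 shows that width $d$ cannot approximate $\|x\|^2$ within $\delta^2/2$ on $[-1,1]^d$. If $\beta=1$, Proposition 2 applies. This proves the lower bound.

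For the upper bound, let $f:K\to\mathbb R^m$ be continuous and $\varepsilon>0$. By Lemma 3, uniform continuity and rescaling, there are $\delta>0$ and a network function $z:K\to[0,1]$ of width at most $d+\alpha$ such that
$$|z(x)-z(x')|\le4\delta\quad\Longrightarrow\quad\|f(x)-f(x')\|\le\varepsilon.$$
Let $V$ be the finite set from the first part of Lemma 2 for accuracy $\delta$. For $v\in V$ put $q_v=f(x_v)$, where $x_v\in K$ satisfies $|z(x_v)-v|\le2\delta$. Put $q_v=0$ if there is no such point.

Lemma 4 gives $\eta\in(0,\delta]$ and a network function $D$ of width at most $\max\{m+\beta,2\}$ with $\|D(t)-q_v\|\le\varepsilon$ whenever $|t-v|\le\eta$. Finally choose $g$ of width at most $2$ with $|g(t)-t|\le\delta$ and $\operatorname{dist}(g(t),V)\le\eta$ on $[0,1]$.

The network $F=D\circ g\circ z$ has the required width. For $x\in K$ choose $v\in V$ with $|g(z(x))-v|\le\eta$. Then $\|F(x)-q_v\|\le\varepsilon$. Also $|z(x)-v|\le2\delta$, so $x_v$ exists and $\|f(x)-q_v\|\le\varepsilon$. Hence $\|F-f\|_K\le2\varepsilon$. ∎

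For decision regions this gives the following alternative. Its second part is a many-sphere version of the data set used in the experiments of [BDS18].

**Corollary 1.** *Let $\sigma\in\mathcal J$ and $d\ge2$, and consider two-class networks with $\omega_F\le d$.*

1. *If $\alpha(\sigma)=0$, then for any disjoint compact sets $K_1,K_2\subset\mathbb R^d$ some such network has $K_1\subset C_1$ and $K_2\subset C_2$.*
2. *If $\alpha(\sigma)=1$, there is $n$, depending only on $\sigma$, such that no such network places the spheres $\{\|x\|^2=k/n\}$, $k=1,\dots,n$, alternately in $C_1$ and $C_2$.*

*Proof.* For 1, use Theorem 3 with $m=1$ to approximate a continuous function that is $1$ on $K_1$ and $-1$ on $K_2$. Take the approximation as $F_1$, and $F_2=0$. For 2, let $n\ge2/\delta^2$ with $\delta$ from Proposition 1. Then $F_1-F_2$ is constant on a path that meets two consecutive spheres. ∎

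**Remark 1.** Let $d\geq2$, and let $\sigma$ be strictly monotonic with a finite non-zero derivative somewhere, possibly with infinitely many jumps. Then (1) holds for $m=1$ if and only if $\sigma$ is continuous. Indeed, if $\sigma$ jumps, the upper bound $d$ uses only Case 1 of Lemma 1, Lemmas 2 and 3, and Step 1 of Lemma 4. None of these needs the number of jumps to be finite.

**Remark 2.** The derivative condition in Definition 2 cannot simply be omitted. If $\sigma$ takes only $k$ values, a network of width $w$ with a hidden layer takes at most $k^w$ values, so no finite width is universal.

**Example 1.** JumpReLU has an unbounded ramp, so its minimum width is $\max\{d,m,2\}$ for every threshold $c>0$. For $d=m=8$ this is $8$. The value is $9$ when ReLU and the step function occupy separate neurons [PYLS20], and it is $16$ for ReLU, which is the case $c=0$ [CW26].

**Example 2.** All three values occur arbitrarily close to one continuous activation. Let $h(t)=\max\{-1,\min\{t,1\}\}$ and $\eta>0$.

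| $\sigma(t)$ | $(\alpha,\beta)$ | $\omega_{\min}(\sigma,d,m)$ |
|---|---|---|
| $h(t)+\eta\mathbf 1[t>1]$ | $(0,0)$ | $\max\{d,m,2\}$ |
| $h(t)+\eta\mathbf 1[t>2]$ | $(1,0)$ | $\max\{d+1,m\}$ |
| $h(t)+\eta\mathbf 1[t>1]-\eta\mathbf 1[t<-1]$ | $(0,1)$ | $\max\{d,m+1\}$ |

By Theorem 2, the second activation admits bounded components at width $d\geq2$, and yet it satisfies (1). The third shows that adding a jump can increase the minimum width.

## 4 Conclusion

Among locally bounded activations and for $d\ge2$, the unboundedness theorem of [BDS18] extends to the continuous monotonic functions and the two-valued step functions, and to nothing else. The width bound derived from it has a different range. Within $\mathcal J$, and for scalar output, it survives exactly when all ramps are bounded, affine and shielded by plateaus. Exchanging plateaus and jumps gives the only obstruction on the output side.

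Our constructions use very large weights, and we make no claim about training. The minimum width for non-monotonic discontinuous activations, and for general activations with infinitely many pieces, is not determined here.
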